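# Learning functions with bounded variation by reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long showed that the class $\mathcal F_{\mathrm{BV}}$ of functions into $[0,1]$ whose total variation is at most 1 is agnostically learnable under the absolute loss, in polynomial time, from $O\left(\frac1{\epsilon^2}\log\frac1\delta\right)$ examples. We give a short, self-contained proof. After symmetrization, a telescoping sum and the reflection principle compare the whole class of losses with a single sum of random signs. No covering numbers, chaining, contraction principle or bounded differences inequality are needed. The proof shows that $\left\lceil\frac{288}{\epsilon^2}\ln\frac{16}\delta\right\rceil$ examples suffice for every algorithm that minimizes the error on the sample.

*Key words:* Agnostic learning, bounded variation, sample complexity, uniform convergence, reflection principle.

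## 1 Introduction

A function of bounded variation may jump anywhere, but all of its movements are charged to one budget. In this paper, we use that budget directly to give a simpler proof of the main theorem of Long [7] on learning $\mathcal F_{\mathrm{BV}}$, the class of functions into $[0,1]$ for which the budget is 1.

An agnostic learner sees independent examples $(x,y)$ from an unknown distribution. With probability at least $1-\delta$, it must find a hypothesis $h$ whose expected loss $|h(x)-y|$ exceeds the best in the class by at most $\epsilon$. Long [7, Theorem 10 and Proposition 1] proved that, for $\mathcal F_{\mathrm{BV}}$, any minimizer of the sample error does this from $O\left(\frac1{\epsilon^2}\log\frac1\delta\right)$ examples, and that a minimizer can be found in polynomial time. We prove both statements, together with the uniform convergence bound behind them. The sample size stated in Long's proof is $\left\lceil\frac1{\epsilon^2}\left(126720+288\ln\frac8\delta\right)\right\rceil$, and ours replaces 126720 by a number below 200. His matching lower bound and his results for the prediction and PAC models have separate short proofs, which we do not revisit.

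Long's analysis takes nine lemmas. It splits a function into monotone parts, approximates these by step functions, and counts the step functions using the pseudo-dimension. The resulting packing bound is then fed into a chaining argument.

The simplest earlier route that we know of uses Rademacher complexity ([2]; see [12, Chapter 26]). It has five steps:

1. McDiarmid's inequality [9] reduces the problem to bounding an expectation.
2. Symmetrization introduces random signs.
3. The contraction principle [6, Theorem 4.12] removes the loss function.
4. Summation by parts, or equivalently a convex hull argument, replaces $\mathcal F_{\mathrm{BV}}$ by threshold functions.
5. A maximal inequality for random walks handles the thresholds.

The closest work to ours is that of Matsushima [8], who follows this route for additive models with bounded variation, using Lévy's inequality in the last step. Step 1 can be avoided by using the exponential-moment form of the contraction principle, but step 3 remains.

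Our proof uses only the tools of steps 2, 4 and 5. The point is that the loss does not have to be removed before summing by parts. If it is left in place, what comes out is a sum of signs over a quadrant of the $(x,y)$ plane. Reflection then disposes of the two sides of the quadrant, one after the other. This gives a tail bound directly, so the only concentration estimate needed is $\cosh s\le e^{s^2/2}$. Unlike contraction, which applies to all Lipschitz losses, the argument uses the form of the absolute loss.

The ingredients are classical. Bounding a sum by a variation times a discrepancy over quadrants is the idea of the Koksma–Hlawka inequality (see [1]), which has been used for empirical processes [11] and for generalization bounds [3]. The link between the absolute loss and thresholded labels is standard in quantile regression (see [10]). Applying a maximal inequality one coordinate at a time is standard for multiply indexed sums (see [13]). Our contribution is to combine these in Lemma 3, which we have not seen elsewhere. The only substantial result that we use without proof is that linear programs can be solved in polynomial time.

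## 2 Preliminaries

We keep the setting of [7]. Write $\mathbf Q$ for the rationals, and let $Y=\mathbf Q\cap[0,1]$. A function $f:\mathbf Q\to Y$ belongs to $\mathcal F_{\mathrm{BV}}$ if
$$\sum_{k=1}^{n-1}|f(x_k)-f(x_{k+1})|\le1\qquad\text{whenever }x_1\le\dots\le x_n.$$

The loss of $f$ on an *example* $z=(x,y)\in\mathbf Q\times Y$ is $L_f(z)=|f(x)-y|$. For a distribution $P$ on examples and a *sample* $S=(z_1,\dots,z_m)$, where $z_i=(x_i,y_i)$, let
$$\mathbf{er}_P(f)=\mathbf E_{z\sim P}L_f(z),\qquad \mathbf{er}_S(f)=\frac1m\sum_{i=1}^mL_f(z_i).$$
There are only countably many samples, so no questions of measurability arise.

The class $\mathcal F_{\mathrm{BV}}$ is *$(\epsilon,\delta)$-agnostically learnable from $m$ examples* if some algorithm has the following property for every $P$. Given $S\sim P^m$, it returns an $h:\mathbf Q\to Y$ that, with probability at least $1-\delta$, satisfies $\mathbf{er}_P(h)\le\inf_{f\in\mathcal F_{\mathrm{BV}}}\mathbf{er}_P(f)+\epsilon$.

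Throughout, $\sigma$ is uniform on $\{-1,1\}^m$ and independent of all samples, and $T=\sigma_1+\dots+\sigma_m$. For $1\le k\le m$, let $\sigma^{(k)}=(\sigma_1,\dots,\sigma_k,0,\dots,0)$. Suprema over $f$ range over $\mathcal F_{\mathrm{BV}}$.

## 3 Agnostic learning

Fix $P$ and $m$, and define
$$\Delta(S)=\sup_f|\mathbf{er}_S(f)-\mathbf{er}_P(f)|,\qquad R(\sigma,S)=\sup_f\left|\sum_{i=1}^m\sigma_iL_f(z_i)\right|.$$
We will compare $\Delta$ with $R$, and $R$ with $|T|$. The first two lemmas are the usual symmetrization inequality and Lévy's reflection inequality.

**Lemma 1 (see [6])** *If $S\sim P^m$ and $\lambda>0$, then $\mathbf E\,e^{\lambda m\Delta(S)}\le\mathbf E\,e^{2\lambda R(\sigma,S)}$.*

**Proof:** Let $S'=(z_1',\dots,z_m')$ be an independent copy of $S$. Then
$$
\begin{aligned}
\mathbf E\,e^{\lambda m\Delta(S)}
&\le\mathbf E\exp\left(\lambda\sup_f\left|\sum_i\bigl(L_f(z_i)-L_f(z_i')\bigr)\right|\right)\\
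&=\mathbf E\exp\left(\lambda\sup_f\left|\sum_i\sigma_i\bigl(L_f(z_i)-L_f(z_i')\bigr)\right|\right)\\
&\le\mathbf E\left(e^{\lambda R(\sigma,S)}e^{\lambda R(\sigma,S')}\right)\le\mathbf E\,e^{2\lambda R(\sigma,S)}.
\end{aligned}
$$
The first line is Jensen's inequality, since $\mathbf{er}_P(f)=\mathbf E\,L_f(z_i')$. The second holds because exchanging $z_i$ with $z_i'$ preserves the distribution of $(S,S')$. The third uses the triangle and Cauchy–Schwarz inequalities. □

**Lemma 2 (see [6])** *For every seminorm $N$ on $\mathbf R^m$ and every $u\ge0$,*
$$\Pr\left(\max_kN(\sigma^{(k)})>u\right)\le2\Pr\bigl(N(\sigma)>u\bigr).$$

**Proof:** Let $E$ be the event on the left. For $\sigma\in E$, take the least $k$ with $N(\sigma^{(k)})>u$, and form $\sigma^*$ by negating the coordinates after the $k$th. Then $\sigma^*$ lies in $E$ and has the same least $k$, so $\sigma\mapsto\sigma^*$ is an involution of $E$. Since $\sigma^{(k)}=(\sigma+\sigma^*)/2$, at least one of $N(\sigma)$ and $N(\sigma^*)$ exceeds $u$. Thus $N$ exceeds $u$ on at least half of $E$. □

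The next lemma is the heart of the proof.

**Lemma 3** *For every fixed sample $S$ and every $u\ge0$,*
$$\Pr\bigl(R(\sigma,S)>3u\bigr)\le8\Pr\bigl(|T|>u\bigr).$$

**Proof:** Reordering $S$ does not change the distribution of $R(\sigma,S)$, so assume that $x_1\le\dots\le x_m$. Define a seminorm by
$$N(a)=\max_{t\in[0,1]}\ \max\left\{\Bigl|\sum_{i:\,y_i\le t}a_i\Bigr|,\ \Bigl|\sum_{i:\,y_i>t}a_i\Bigr|\right\},$$
and let $M=\max_kN(\sigma^{(k)})$. We first show that $R(\sigma,S)\le3M$ for every $\sigma$.

For $v,y\in[0,1]$ we have $|v-y|=\int_0^v\mathbf 1[y\le t]\,dt+\int_v^1\mathbf 1[y>t]\,dt$. Therefore
$$G_k(v):=\sum_{i\le k}\sigma_i|v-y_i|=\int_0^v\Bigl(\sum_{i\le k:\,y_i\le t}\sigma_i\Bigr)dt+\int_v^1\Bigl(\sum_{i\le k:\,y_i>t}\sigma_i\Bigr)dt.$$
Both integrands are at most $M$ in absolute value. Hence, for $v,w\in[0,1]$,
$$|G_k(v)|\le M\qquad\text{and}\qquad|G_k(v)-G_k(w)|\le2M|v-w|.\tag{1}$$
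Choose $f\in\mathcal F_{\mathrm{BV}}$ and put $v_k=f(x_k)$. With $G_0=0$,
$$\sum_{k=1}^m\sigma_kL_f(z_k)=\sum_{k=1}^m\bigl(G_k(v_k)-G_{k-1}(v_k)\bigr)=G_m(v_m)+\sum_{k=1}^{m-1}\bigl(G_k(v_k)-G_k(v_{k+1})\bigr).$$
By (1), the absolute value of this is at most $M+2M\sum_{k<m}|v_k-v_{k+1}|\le3M$, as claimed.

Now we reflect twice:
$$\Pr\bigl(R(\sigma,S)>3u\bigr)\le\Pr(M>u)\le2\Pr\bigl(N(\sigma)>u\bigr)\le8\Pr\bigl(|T|>u\bigr).$$
The second inequality is Lemma 2. For the third, note that each nonempty sum in $N(\sigma)$ is a partial sum of the signs, listed in either increasing or decreasing order of $y_i$. Apply Lemma 2 to each of these two lists, with the seminorm $|a_1+\dots+a_m|$. For each list, the probability that some partial sum exceeds $u$ in absolute value is at most $2\Pr(|T|>u)$. Thus $\Pr(N(\sigma)>u)\le4\Pr(|T|>u)$. □

**Theorem 4** *For every distribution $P$, every $m\ge1$ and every $\epsilon>0$,*
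$$P^m\left\{S:\ \sup_{f\in\mathcal F_{\mathrm{BV}}}|\mathbf{er}_S(f)-\mathbf{er}_P(f)|>\frac\epsilon2\right\}\le16\,e^{-\epsilon^2m/288}.\tag{2}$$
*Consequently, for $0<\delta<1$, the class $\mathcal F_{\mathrm{BV}}$ is $(\epsilon,\delta)$-agnostically learnable from $\left\lceil\frac{288}{\epsilon^2}\ln\frac{16}\delta\right\rceil$ examples, by any algorithm that minimizes $\mathbf{er}_S$ over $\mathcal F_{\mathrm{BV}}$.*

**Proof:** Let $\lambda>0$. A nonnegative random variable $X$ satisfies $\mathbf E\,e^{6\lambda X}=1+\int_0^\infty6\lambda e^{6\lambda u}\Pr(X>u)\,du$. Applying this to $R/3$ and to $|T|$, we get from Lemmas 1 and 3 that
$$\mathbf E\,e^{\lambda m\Delta}\le\mathbf E\,e^{2\lambda R}\le8\,\mathbf E\,e^{6\lambda|T|}\le16(\cosh6\lambda)^m\le16\,e^{18\lambda^2m}.$$
By Markov's inequality, $\Pr(\Delta>\epsilon/2)\le16\,e^{18\lambda^2m-\lambda\epsilon m/2}$. Setting $\lambda=\epsilon/72$ gives (2).

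For the stated sample size, (2) says that $\Delta\le\epsilon/2$ with probability at least $1-\delta$. In that case, if $h$ minimizes $\mathbf{er}_S$ over $\mathcal F_{\mathrm{BV}}$, then for every $f\in\mathcal F_{\mathrm{BV}}$,
$$\mathbf{er}_P(h)\le\mathbf{er}_S(h)+\epsilon/2\le\mathbf{er}_S(f)+\epsilon/2\le\mathbf{er}_P(f)+\epsilon.\qquad\square$$

It remains to find a minimizer, which we do with a version of Long's linear program [7]. Let $w_1<\dots<w_n$ be the distinct values among $x_1,\dots,x_m$, and define $j(i)$ by $x_i=w_{j(i)}$. The program, in the variables $\rho_j$, $d_j$ and $e_i$, is
$$
\begin{aligned}
\text{minimize}\quad&e_1+\dots+e_m\\
\text{subject to}\quad&-e_i\le\rho_{j(i)}-y_i\le e_i&&(1\le i\le m),\\
&-d_j\le\rho_{j+1}-\rho_j\le d_j&&(1\le j<n),\\
&0\le\rho_j\le1&&(1\le j\le n),\\
&d_1+\dots+d_{n-1}\le1.
\end{aligned}
$$
The algorithm computes a rational optimal solution. Its hypothesis is $h(x)=\rho_j$, where $j$ is the largest index with $w_j\le x$, or $j=1$ if there is none.

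**Proposition 1** *This algorithm runs in time polynomial in the bit length of $S$, and its hypothesis minimizes $\mathbf{er}_S$ over $\mathcal F_{\mathrm{BV}}$.*

**Proof:** Each $f\in\mathcal F_{\mathrm{BV}}$ gives a feasible solution of value $m\,\mathbf{er}_S(f)$, namely $\rho_j=f(w_j)$, $d_j=|\rho_{j+1}-\rho_j|$ and $e_i=L_f(z_i)$. Every feasible solution has nonnegative value. A feasible linear program with rational data and a finite optimum has a rational optimal solution that can be found in polynomial time [4,5].

The hypothesis $h$ takes the values $\rho_1,\dots,\rho_n\in Y$ on consecutive intervals. Its total variation is therefore at most $\sum_jd_j\le1$, so $h\in\mathcal F_{\mathrm{BV}}$. Finally, the optimal solution satisfies $m\,\mathbf{er}_S(h)\le\sum_ie_i\le m\,\mathbf{er}_S(f)$ for every $f\in\mathcal F_{\mathrm{BV}}$. □
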